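# Joint Replenishment, Lot Sizing and Facility Location with Online Customer Selection at a Uniform Rejection Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Elmachtoub and Levi (2016), a supplier accepts or rejects each customer on arrival and later serves the accepted customers at minimum cost. We keep their basic assumptions: one rejection cost per unit of demand, stationary setup costs, one linear holding rate, and metric service costs. They proved competitive ratios of 3 for joint replenishment and economic lot sizing and $1+\sqrt2$ for facility location, with a deterministic lower bound of 2.

We close all three gaps. The optimal deterministic ratio is $(3+\sqrt5)/2\approx2.618$ for joint replenishment and lot sizing, and 2 for facility location. Against an oblivious adversary, the optimal randomized ratio is $e/(e-1)$ for facility location and $1/(1-\Omega)\approx2.310$ for lot sizing, where $\Omega e^\Omega=1$. For joint replenishment we give a randomized $12/5$-competitive algorithm, which also handles nondecreasing submodular setup costs.

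*Key words:* online algorithms; customer selection; joint replenishment; lot sizing; facility location

## 1. Introduction

A supplier with fixed production costs cannot tell whether an order is worth taking until it knows which other orders will share those costs. Elmachtoub and Levi (2016) modeled this difficulty as *online customer selection*. Each customer is accepted, or rejected at a cost, before the next one is seen. Production is planned once all customers have arrived.

Their lower bound of 2 comes from deciding when to commit to a single fixed cost. Their guarantees for the Economic Lot Sizing (ELS), Joint Replenishment (JR) and Facility Location (FL) problems are larger. We show that FL is no harder than the single fixed cost. The two inventory problems are strictly harder, because accepting one small customer can force a second setup.

### 1.1. Contributions

The table gives the best possible competitive ratios under a uniform per unit rejection cost and the other assumptions of Section 2. A single value means that we prove matching upper and lower bounds.

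| Problem | Elmachtoub and Levi (2016), deterministic | Deterministic | Randomized |
|---|---|---|---|
| ELS | $[2,3]$ | $(3+\sqrt5)/2$ | $1/(1-\Omega)\approx 2.310$ |
| JR | $[2,3]$ | $(3+\sqrt5)/2$ | $[1/(1-\Omega),\,12/5]$ |
| FL | $[2,1+\sqrt2]$ | $2$ | $e/(e-1)\approx1.582$ |

We do not determine the randomized ratio of JR, where a gap of under 4% remains. The inventory lower bounds let the horizon and the ratio of rejection to holding cost grow. As in the earlier bounds, the accepted customers are charged their minimum production cost, which is NP-hard to compute for JR and FL. Our deterministic selection rules run in polynomial time. The randomized rules are stated in exact real arithmetic.

The deterministic algorithms aim at a ratio $c$ by giving weight $(1-c\delta)^+$ to a unit of demand at distance $\delta$ from a setup. This is the part of its rejection cost that the optimum's service cost cannot pay for. The optimal randomized algorithms each need one more idea. In ELS, a customer must pay to move a tentative order earlier. In FL, the analysis closes some rarely opened facilities and uses the savings to pay for long connections.

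### 1.2. Literature Review

The closest work is Elmachtoub and Levi (2016). From their analysis we borrow the backward-shifted copy of each optimal order and the pruning of overlapping item orders. They also scale costs in the selection rule. Lee (2016) and van der Zon (2016) study their algorithms computationally, and we know of no published improvement of their bounds. Elmachtoub and Levi (2015) allow customer-specific rejection costs, under which constant ratios are impossible for lot sizing. Online FL (Meyerson 2001) and online JR (Bienkowski et al. 2014) are different problems, in which production itself is online.

The single fixed cost is the ski rental problem, whose randomized ratio is $e/(e-1)$ (Karlin et al. 1994). Our FL lower bounds are therefore known, and only the upper bounds are new for that problem. Raising an acceptance probability gradually, and charging the increase to the arriving customer, follows Buchbinder et al. (2007) and Wang and Wong (2016). The latter treat a submodular generalization of ski rental. We also use the monotonicity of submodular minimizers (Topkis 1978), shifted partitions (Hochbaum and Maass 1985), and the greedy choice of well separated facilities (Jain and Vazirani 2001, Mettu and Plaxton 2003).

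## 2. General Model

Customer $k$ arrives with demand $d_k>0$ and is irrevocably accepted or rejected. Rejection costs $rd_k$, where $r>0$ is common to all customers. The algorithm pays its rejection costs plus the minimum cost of serving the accepted customers. Let $C^*$ be the optimal offline cost. An algorithm is *$c$-competitive* if its expected cost is at most $cC^*$ on every input fixed in advance.

- In JR, customer $k$ has an item $i_k$ and a due date $t_k$ in a finite horizon. It must be served by an order containing $i_k$ placed no later than $t_k$. An order for a nonempty item set $S$ costs $K(S)=K_0+\sum_{i\in S}K_i$, and $K(\emptyset)=0$. Holding costs $h>0$ per unit and period.
- ELS is the case of one item, with setup cost $K>0$.
- In FL, opening facility $i$ costs $f_i$. Serving customer $k$ from $i$ costs $\delta_{ik}$ per unit, where $\delta$ is a metric on facilities and customers.

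All costs are nonnegative, and we scale them so that $r=1$. In the upper bounds we place consecutive periods at distance $h$ on the real line, so that unit holding cost equals distance. We may then place orders at arbitrary real times. Indeed, moving an order forward to the next period, and merging orders that coincide, preserves feasibility and does not raise the cost.

Fix an optimal offline solution, and let $K^*$ be its setup or opening cost. Let $\ell_k\in[0,\infty]$ be the distance from customer $k$ to the closest optimal order or facility that can serve it. Then
$$C^*=K^*+\sum_k d_k\min(1,\ell_k).$$
Call $k$ *near* if $\ell_k<1$ and *far* otherwise. To prove an upper bound it suffices to exhibit some production plan, and that plan may depend on the optimal solution.

### 2.1. Lower Bounds

For $c>1$ define
$$I(c)=\int_0^1\frac{1-q}{c-1+q}\,dq=c\ln\frac{c}{c-1}-1 .$$

**Theorem 1.** *Let $\gamma=2$ for ELS and JR, let $\gamma=1$ for FL, and let $c>1$. A deterministic $c$-competitive algorithm requires $c\ge\gamma+1/(c-1)$. A randomized one requires $c\ge\gamma+I(c)$.*

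Both right-hand sides decrease in $c$, so $c$ is at least the root of the corresponding equation. For $\gamma=2$ the roots are $(3+\sqrt5)/2$ and $1/(1-\Omega)$. For $\gamma=1$ they are $2$ and $e/(e-1)$.

*Proof.* Let $K$ be a large integer and $N=K^2$. Present $N$ customers with unit demand. In FL they are all located at a single facility of cost $K$. In ELS, which is a special case of JR, take periods $1,\dots,N+1$ and $h=1/N^2$, and let customer $k$ be due in period $N+1-k$.

Let $p_k$ be the probability that customer $k$ is accepted, and let $y_k=\sum_{j\le k}(1-p_j)$. If the input stops after customer $k$, then $C^*\le k$, so
$$y_k+Kp_k\le ck. \tag{1}$$
We claim that also
$$y_k+(\gamma-1)K+Kp_k\le c(K+2). \tag{2}$$
In FL this follows from $C^*\le K$.

In ELS, follow customer $k$ by one last customer with demand $KN^2$, due one period after customer $k$. Ordering in that period and rejecting only customer $k$ costs at most $K+2$. The algorithm pays at least $K$ for the last customer, through rejection, holding, or an order in that period. If it accepted customer $k$, it also pays for an earlier order. This proves (2).

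By (2), $y_N=O(K)$. Hence some $k'>N/2$ has $p_{k'}=1-O(1/K)$.

In particular, a deterministic algorithm accepts some customer. If $k$ is the first, then (1) gives $k\ge(K-1)/(c-1)$ and (2) gives $k-1+\gamma K\le c(K+2)$. Letting $K\to\infty$ proves the first claim.

For a randomized algorithm put $V_k=(c-1)K+ck-y_k$. By (1),
$$V_k-V_{k-1}=c-1+p_k\le V_k/K,$$
so $V_k\le(c-1)K(1-1/K)^{-k}$. At $k=\lfloor K\ln\frac c{c-1}\rfloor$ this yields $y_k\ge(I(c)-o(1))K$. For large $K$ we have $k'\ge k$, so $y_{k'}\ge y_k$. Now apply (2) at $k'$ and let $K\to\infty$. □

## 3. Algorithmic Tools

### 3.1. Threshold Sets

Let $K(\cdot)$ be a nondecreasing submodular function on item sets, with $K(\emptyset)=0$. The JR setup cost is an example. For $z\ge0$ and a vector $x\ge0$ of item weights, let $J(z,x)$ be the largest minimizer of $zK(J)-x(J)$. It exists because the minimizers of a submodular function are closed under union.

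Suppose that $x$ starts at zero and each arrival adds weight to one item. Call the arrival *unsupported* if its item is outside $J(z,x)$ just after the addition.

**Lemma 1.** *The set $J(z,x)$ is nondecreasing in $x$. For every item set $S$, the unsupported arrivals with items in $S$ have total weight at most $zK(S)$.*

*Proof.* Write $F_x=zK-x$. Let $x\le x'$, $T=J(z,x)$ and $J=J(z,x')$. Then
$$F_{x'}(J\cup T)-F_{x'}(J)\le F_{x'}(T)-F_{x'}(J\cap T)\le F_x(T)-F_x(J\cap T)\le0,$$
so $T\subseteq J$.

Let $y\le x$ be the vector of unsupported weights. Suppose that some arrival, of item $i$, first makes $\min F_y$ negative. This arrival is unsupported, and every minimizer of $F_y$ now contains $i$. Hence $i\in J(z,y)\subseteq J(z,x)$, a contradiction. □

### 3.2. Random Blocks

The randomized inventory algorithms partition the line into half-open *blocks* of a fixed length $L\ge1$, with a uniformly random offset. A near customer is *cut* if its closest usable optimal order lies in an earlier block than its due date. This happens with probability $\ell_k/L$. The distance from any due date back to the start of its block is uniform on $[0,L)$.

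## 4. Economic Lot Sizing Problem with Online Customer Selection

The optimal deterministic algorithm for ELS is a special case of the one in Section 5. Here we give the optimal randomized algorithm. Let $c=1/(1-\Omega)$ and $\mu=3/5$. We use the facts
$$I(c)=c-2,\qquad 2.3<c<7/3,\qquad \mu(c-1)^2\ge1 .$$

Take random blocks of length 1 and treat each separately. A block keeps a nondecreasing function $\sigma$ on $[0,1)$, initially equal to $\infty$. We view $\sigma(\xi)$ as the date of a tentative order in *scenario* $\xi$.

When a customer due at $t$ arrives, its demand is fed continuously into its block. At each instant, let $p$ be the measure of $\{\xi:\sigma(\xi)\le t\}$. The demand being fed has *level* $p$ and is *covered* in the scenarios $\xi<p$. If $p=1$, the demand is *idle* and nothing changes. Otherwise it resets $\sigma$ to $t$ on the next scenarios $[p,p+dp)$, at one of two rates.

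- *Opening.* If $\sigma(p)=\infty$, the reset uses $K\,dp/b$ units of demand, where
$$b=c-1+\int_0^p\bigl(1-(t-\sigma(\xi))\bigr)\,d\xi .$$
- *Shifting.* If $\sigma(p)<\infty$, the reset uses $\mu K(\sigma(p)-t)\,dp$ units of demand.

Note that $c-1\le b\le c-1+p$. The function $\sigma$ remains a nondecreasing step function, and its values only decrease over time.

> **Shift Algorithm:** Draw $\xi$ uniformly from $[0,1)$ at the start. Accept each customer with probability equal to the fraction of its demand that is covered in scenario $\xi$.

The production plans below depend only on the input, the blocks and $\xi$. By linearity of expectation, we may therefore treat covered demand as accepted and all other demand as rejected.

### 4.1. Bounding Production Costs

In the next two lemmas the blocks are fixed, and expectations are over $\xi$.

**Lemma 2.** *Serve the covered demand of a block from one order at the final date $\sigma(\xi)$, placed only if that date is finite. The expected setup, holding and rejection cost is at most $c$ times the demand of the block.*

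*Proof.* Charging $b$ to each unit of opening demand pays the expected setup cost. Charge such a unit also its expected rejection cost $1-p$, and its expected holding cost $\int_0^p(t-\sigma(\xi))\,d\xi$ under the dates in force when it is fed. The three charges sum to $c$.

Later shifts raise the holding cost of opening demand, of which there are at most $K/(c-1)$ units. Shifting scenarios of measure $dp$ by a distance $\delta$ therefore adds an expected cost of at most
$$\frac{K\delta\,dp}{c-1}\le(c-1)\,\mu K\delta\,dp .$$
This is paid by charging $c-1$ to each unit of shifting demand. Finally, in every scenario a unit of shifting or idle demand incurs a rejection or holding cost of at most 1. □

### 4.2. Bounding Rejection Costs

**Lemma 3.** *(a) The expected rejected demand of a block is at most $K$.*

*(b) Let $o$ be a date in the block, and let $m$ be the demand of the block due before $o$. Give each unit due at $o+\delta$, $\delta\ge0$, and fed at level $p$ the score $(1-p)(1-\delta)-(c-2)\delta$. The total score is at most $(c-2)K+m$.*

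*Proof.* Idle demand is never rejected and has nonpositive score. We count the remaining demand level by level, as a density with respect to $dp$.

(a) Scenario $p$ is opened at most once and is then shifted by a total distance below 1. The expected rejected demand is thus at most
$$K\int_0^1(1-p)\Bigl(\frac1{c-1}+\mu\Bigr)dp\le K .$$

(b) Let $\Lambda$ be the final value of $\int_0^1(o-\sigma(\xi))^+d\xi$. This integral never decreases, and it rises only while demand due before $o$ is fed. A rise of $d\Lambda$ uses at least $K\,d\Lambda/c$ units when opening, and at least $\mu K\,d\Lambda$ units when shifting. Since $\mu\ge1/c$, we get $K\Lambda\le cm$.

Demand due at or after $o$ is fed at level $p<1$ only if scenario $p$ is opened at some date $o+\delta$ with $\delta\ge0$. Such demand then shifts the scenario by at most $\delta$ in total. The score at level $p$, divided by $K$, is therefore at most
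$$\frac{(1-p)(1-\delta)-(c-2)\delta}{b}+\mu\delta(1-p), \tag{3}$$
where $b$ is the rate at the opening.

Put $a=c-1+p$. The definition of $b$ gives $0\le a-b\le p\delta+\Lambda$. Hence
$$\frac1b\le\frac1a+\frac{p\delta}{ab}+\frac{\Lambda}{a(c-1)} .$$
Applying this to the term $(1-p)/b$ shows that (3) is at most
$$\frac{1-p}{a}\Bigl(1+\frac\Lambda{c-1}\Bigr)+\frac\delta b\Bigl[(1-p)\Bigl(\frac pa+\mu b-1\Bigr)-(c-2)\Bigr].$$
The square bracket is negative. Indeed, $p/a\le0.8p$ and $\mu b-1\le0.6p-0.2$, while $(1-p)(1.4p-0.2)\le9/35<c-2$.

Integrating over $p$ and using $I(c)=c-2$ bounds the total score by
$$(c-2)K+\frac{c-2}{c-1}K\Lambda\le(c-2)K+\frac{c(c-2)}{c-1}\,m\le(c-2)K+m. \qquad\square$$

The two lemmas give the result of this section.

**Theorem 2.** *For ELS with online customer selection and a uniform per unit rejection cost, the Shift Algorithm is $1/(1-\Omega)$-competitive. No randomized algorithm has a smaller ratio.*

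*Proof.* The lower bound is Theorem 1. For the upper bound, keep all optimal orders and use them to serve the accepted near customers. Fix a block containing $n$ optimal orders. We claim that its expected cost is at most
$$cnK+c\sum_{\text{far}}d_k+\sum_{\text{cut}}d_k+(c-1)\sum_{\text{near, not cut}}d_k\ell_k, \tag{4}$$
where the sums are over the customers of the block.

*Case 1: The block has a cut customer.* The previous block then contains an optimal order, so each far unit costs at most 2 without any new order. Each cut unit costs at most 1. Other near customers exist only if $n\ge1$. They cost at most $\sum d_k\ell_k+K$ by Lemma 3(a), and $nK+K\le cnK$.

*Case 2: There is no cut customer and $n=0$.* All customers are far, so Lemma 2 applies.

*Case 3: There is no cut customer and $n\ge2$.* Add an order at the start of the block, so that each far unit costs at most 1. By Lemma 3(a), the setups and the rejections of near customers cost at most $(n+2)K\le cnK$. Holding for near customers costs at most $\sum d_k\ell_k$.

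*Case 4: There is no cut customer and $n=1$.* Again add an order at the start of the block. Let $o$ be the date of the optimal order. The $m$ units due before $o$ are far and cost at most $m$. A unit due at $o+\delta$, $\delta\ge0$, is near with $\ell_k=\delta$. Its expected cost $1-p+p\delta$ equals its score plus $(c-1)\delta$. By Lemma 3(b), the block costs at most
$$2K+(c-2)K+2m+(c-1)\sum_{\text{near}} d_k\ell_k .$$

This proves (4). Now sum over the blocks and average over the offset. A near customer is cut with probability $\ell_k$, so it contributes at most $cd_k\ell_k$. The total is at most $cC^*$. □

## 5. Joint Replenishment Problem with Online Customer Selection

Let $c=(3+\sqrt5)/2$ and $\rho=1/c$. Then
$$\frac1{c-2}=c-1,\qquad 2\rho<1,\qquad 3\rho<1+2\rho<c .$$
Each period $s$ has a *window* $W_s=[s,s+\rho)$ and a weight vector $x^s$. An arriving customer with $t_k\in W_s$ adds $d_k(1-c(t_k-s))$ to coordinate $i_k$ of $x^s$. Put $J_s=J(c-2,x^s)$.

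> **Window Algorithm:** Update the weights. Accept customer $k$ if and only if some period $s$ has $t_k\in W_s$ and $i_k\in J_s$.

The set $J_s$ is easy to compute. It equals $\{i:x_i^s\ge(c-2)K_i\}$ if $\sum_i(x^s_i-(c-2)K_i)^+\ge(c-2)K_0$, and it is empty otherwise. In particular,
$$K(J_s)\le(c-1)\,x^s(J_s),\qquad K_i\le(c-1)\,x_i^s\quad\text{for } i\in J_s. \tag{5}$$

### 5.1. Bounding Rejection Costs

**Lemma 4.** *If the accepted near customers are served by the optimal orders, the holding and rejection cost of all near customers is at most $(c-2)K^*+c\sum_{\text{near}}d_k\ell_k$.*

*Proof.* An accepted unit costs $\ell_k$, and a rejected unit costs $1\le c\ell_k+(1-c\ell_k)^+$. Consider an optimal order at date $o$ with item set $S$, and the rejected customers for which it is the closest usable order. Each of them with $\ell_k<\rho$ was an unsupported arrival for $x^o$, of weight $d_k(1-c\ell_k)$. By Lemma 1 these weights sum to at most $(c-2)K(S)$. Summing over the optimal orders completes the proof. □

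### 5.2. Bounding Production Costs

**Lemma 5.** *There is a plan that contains the optimal orders and serves all accepted far customers, whose setup cost plus the holding and rejection cost of the far customers is at most $2K^*+c\sum_{\text{far}}d_k$.*

*Proof.* Call a pair $(s,i)$ *active* if $i\in J_s$ at the end of the input. The *customers of the pair* are those of item $i$ due in $W_s$. By Lemma 1, every accepted customer belongs to an active pair.

We handle the active pairs in three steps. Some customers will be *payers* for a window $W_s$. A payer is charged $(c-1)(1-c(t_k-s))$ per unit toward setups.

*Step 1.* Keep every optimal order, and place a copy of it at distance $\rho$ earlier. This costs $2K^*$. Say that an optimal order at date $o$ *reaches* $s$ if $s\in[o-\rho,o+1]$. In that case the order or its copy lies in $[s-1,s]$.

An active pair $(s,i)$ is handled if some optimal order containing $i$ reaches $s$. Its customers can then be served with unit holding cost at most $1+\rho$.

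If a near customer is due in $W_s$, then its optimal order reaches $s$. So all customers of an unhandled pair are far. Likewise, if no optimal order reaches $s$, then all customers due in $W_s$ are far.

*Step 2.* Consider the periods $s$ with $J_s\neq\emptyset$ that no optimal order reaches. Choose a maximal family of them with pairwise disjoint windows. For each chosen $s$, order the set $J_s$ at time $s-\rho$. Its payers are the customers due in $W_s$ with items in $J_s$, and by (5) they pay for the order. They are far, and their unit holding cost is at most $2\rho<1$. Each therefore costs at most $(c-1)+1=c$ per unit, whether accepted or rejected.

An active pair $(s',i)$ is now handled if $i\in J_s$ for some chosen $s$ with $|s-s'|<\rho$. Its customers can be served with unit holding cost at most $3\rho$.

At this point every period $s$ with $J_s\ne\emptyset$ has some order in $[s-1,s]$. If $s$ is reached, Step 1 provides it. Otherwise maximality gives a chosen $s_0$ with $|s-s_0|<\rho$, and its order lies in $(s-2\rho,s)$.

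*Step 3.* For each item $i$, scan the unhandled active pairs $(s,i)$ in increasing order of $s$. Choose a pair if its window is disjoint from those already chosen for $i$ in this step. For each chosen pair, add item $i$ to an existing order in $[s-1,s]$. Its payers are the customers of the pair, and by (5) they pay $K_i$.

These payers are far. None of them paid in Step 2, since the pair would otherwise have been handled there. A payer due at $s+\delta$ has unit holding or rejection cost at most $1+\delta$. Its total per unit is at most
$$(c-1)(1-c\delta)+1+\delta\le c .$$
A skipped pair $(s',i)$ has a chosen pair $(s,i)$ with $s\le s'<s+\rho$. Its customers can be served with unit holding cost at most $1+2\rho$.

Thus no customer pays twice, and every payer costs at most $c$ per unit. Every other far customer costs at most $1+2\rho<c$ per unit. □

Adding Lemmas 4 and 5 bounds the cost of the algorithm by $cC^*$. Together with Theorem 1, this gives our main result.

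**Theorem 3.** *For JR and ELS with online customer selection, a uniform per unit rejection cost and a common holding rate, the Window Algorithm is $(3+\sqrt5)/2$-competitive. For neither problem does a deterministic algorithm have a smaller ratio.*

### 5.3. Improving Bounds via Randomization

Now let $K(\cdot)$ be any nondecreasing submodular setup cost with $K(\emptyset)=0$. Take random blocks of length $5/3$. Independently, draw $Z$ uniformly from $[0,4/5]$.

> **Block Algorithm:** Let $x$ be the vector of demands, by item, that have arrived in the block of customer $k$, including $d_k$. Accept $k$ if and only if $i_k\in J(Z,x)$.

**Theorem 4.** *For JR with online customer selection, a uniform per unit rejection cost, a common holding rate and a nondecreasing submodular setup cost, the Block Algorithm is $12/5$-competitive.*

*Proof.* Keep the optimal orders and use them for the accepted near customers. At the start of each block, order $J(Z,x)$ for the final vector $x$. By Lemma 1 this order can serve every accepted customer of the block.

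Fix a block, and let $S$ be the union of the item sets of its optimal orders. Then $K(S)$ is at most the total setup cost of those orders. Define
$$g(z)=\min_J\Bigl(zK(J)+\sum_{i\notin J}x_i\Bigr).$$
This function is piecewise linear, with $g(0)=0$ and $g'(z)=K(J(z,x))$ almost everywhere. Hence
$$\mathbb E\,K(J(Z,x))=\tfrac54\,g\bigl(\tfrac45\bigr)\le K(S)+\tfrac54\sum_{i\notin S}x_i .$$
Customers with items outside $S$ are far or cut, and we charge them $5/4$ per unit. By Lemma 1, the expected rejected demand with items in $S$ is at most $\frac25K(S)$. This includes the rejections of all near customers that are not cut. Summed over the blocks, the optimal orders and the terms in $K(S)$ cost at most $(1+1+\frac25)K^*$.

It remains to average the other costs over the offset. A far unit at distance $u$ from the start of its block costs at most $\frac54+\max(1,u)$. The mean of this quantity is $\frac94+\frac2{15}<\frac{12}5$. A near unit has remaining cost at most $\ell_k$ if it is not cut, and at most $\frac94$ if it is cut. The mean is at most $\ell_k+\frac94\cdot\frac35\ell_k\le\frac{12}5\ell_k$. □

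## 6. Facility Location Problem with Online Customer Selection

Let $F^*$ be the set of facilities in the optimal solution. The weights of Section 5, now with $c=2$, give an optimal deterministic rule.

> **Ball Algorithm:** Accept customer $k$ if and only if some facility $i$ has $\delta_{ik}<1/2$ and $\sum_{j\le k}d_j(1-2\delta_{ij})^+>f_i$.

**Theorem 5.** *For metric FL with online customer selection and a uniform per unit rejection cost, the Ball Algorithm is 2-competitive. No deterministic algorithm has a smaller ratio.*

*Proof.* Suppose that $k$ is accepted because of facility $i$. Adding $i$ to $F^*$ cannot lower the optimal cost, so
$$\sum_jd_j\bigl(\min(1,\ell_j)-\delta_{ij}\bigr)^+\le f_i<\sum_jd_j(1-2\delta_{ij})^+ .$$
Hence some $j$ has $\min(1,\ell_j)-\delta_{ij}<1-2\delta_{ij}$, which forces $\ell_j+\delta_{ij}<1$. So $i$ is within distance 1 of $F^*$, and $\ell_k<3/2$. Serving $k$ from $F^*$ therefore costs at most $2\min(1,\ell_k)$ per unit.

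A rejected unit costs $1\le2\min(1,\ell_k)+(1-2\ell_k)^+$. For each $i\in F^*$, the test failed for the last rejected customer with $\delta_{ik}<1/2$, if there is one. Thus $\sum_{\text{rejected}}d_k(1-2\delta_{ik})^+\le f_i$, and the terms $d_k(1-2\ell_k)^+$ of rejected customers sum to at most $K^*$. Opening $F^*$ costs another $K^*$, so the total is at most $2C^*$. The lower bound is Theorem 1. □

### 6.1. Improving Bounds via Randomization

From now on $c=e/(e-1)=1.58197\ldots$. Define
$$Y(p)=\int_0^p\frac{1-q}{c-1+q}\,dq,\qquad w(p,\delta)=(1-p+p\delta-c\delta)^+,\qquad\psi(\delta)=\frac{1-c\delta}{1-\delta}.$$
The function $Y$ is strictly increasing and concave on $[0,1]$, with $Y(1)=c-1$. The function $w$ is nonincreasing in $p\in[0,1]$. It is positive exactly when $\delta<1/c$ and $p<\psi(\delta)$.

Each facility has a load $y_i$, initially zero. When customer $k$ arrives, let $p_k$ be the smallest $p\in[0,1]$ such that every facility $i$ satisfies
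$$w(p,\delta_{ik})=0\quad\text{or}\quad y_i+d_k\,w(p,\delta_{ik})\le f_iY(p). \tag{6}$$
For each $i$, the values of $p$ satisfying (6) form a closed interval ending at 1, so $p_k$ is well defined. Then add $d_kw(p_k,\delta_{ik})$ to each $y_i$. We say that $k$ *contributes* to $i$ if this amount is positive.

> **Level Algorithm:** Draw $\xi$ uniformly from $[0,1)$ at the start. Accept customer $k$ if and only if $\xi<p_k$.

Define the *level* $L_i$ of a facility from its final load by $y_i=f_iY(L_i)$, with $L_i=1$ if $f_i=0$. Part (a) of the next lemma shows that this is possible.

**Lemma 6.** *(a) Every facility has $y_i\le(c-1)f_i$.*

*(b) If $p_k>0$, some facility $v$, the witness of $k$, has $\delta_{vk}<1/c$ and $p_k\le\min(L_v,\psi(\delta_{vk}))$.*

*(c) With $\lambda_{ik}=\min(p_k,L_i)$ and the sum taken over the contributors of $i$,*
$$f_iL_i\le\sum_k d_k\,w(p_k,\delta_{ik})\Bigl(\frac{c}{1-\lambda_{ik}}-1\Bigr).$$

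*Proof.* Part (a) follows from (6). For (b), some facility $v$ violates (6) for all $p<p_k$. Letting $p\uparrow p_k$ gives $p_k\le\psi(\delta_{vk})$, and shows that the updated load of $v$ is at least $f_vY(p_k)$.

For (c), assume $f_i>0$, and let contributor $k$ raise the load from $f_iY(q)$ to $f_iY(q')$. By (6), $q'\le\lambda_{ik}<1$. Concavity gives
$$d_kw(p_k,\delta_{ik})\ge f_i(q'-q)\,Y'(\lambda_{ik}).$$
Since $1/Y'(\lambda)=c/(1-\lambda)-1$, summing over $k$ proves the claim. □

### 6.2. Bounding Production Costs

We now build a production plan. Reset the levels of the facilities in $F^*$ to 1, list them first, and *select* them all. Scan the other facilities in nonincreasing order of level. Select a facility if its distance to every facility already selected is at least $2/c$. This has two consequences.

- Every facility $v$ has an *anchor*: a selected facility at distance below $2/c$, possibly $v$ itself, with level at least $L_v$.
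- Every customer contributes to at most one selected facility outside $F^*$.

Call a selected facility *removable* if its level is below $3/20$ and some earlier selected facility lies within distance $4/c$. Choose one such facility as its *parent*. The parent relation defines a forest whose roots are the nonremovable selected facilities.

Toss a fair coin, and *drop* either all removable facilities of odd depth or all removable facilities of even depth. The other selected facilities are *kept*. Each removable facility is dropped with probability $1/2$. When it is dropped, its parent is kept, and the parent's level is at least as high.

The plan opens a kept facility $i$ if $\xi<L_i$. In particular, it always opens $F^*$.

Consider a customer with $p_k>0$ whose witness is at distance $\delta'$. Put $D=\delta'+2/c$ if the anchor of the witness is kept, and $D=\delta'+6/c$ otherwise. Whenever the customer is accepted, there is an open facility within distance $D$.

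**Lemma 7.** *Let $D_1$ and $D_2$ be the values of $D$ under the two outcomes of the coin, in either order. Then*
$$p_k\bigl[(D_1-c)^++D_2-1\bigr]\le c-1 .$$

*Proof.* If the anchor is removable, then $p_k<3/20$, and the two values are at most $3/c$ and $7/c$. Both of these bounds exceed $c$. The left side is thus at most $\frac3{20}(10/c-c-1)<0.561<c-1$.

Otherwise $D_1=D_2=\delta'+2/c$. If this value is at most $c$, the claim is immediate. If not, then $4/c\le c+1$ bounds the left side by $2\delta'\psi(\delta')$. The inequality $2\delta'\psi(\delta')\le c-1$ is equivalent to
$$2c\delta'^2-(c+1)\delta'+(c-1)\ge0 .$$
This holds because $(c+1)^2<6.67<7.36<8c(c-1)$. □

**Theorem 6.** *For metric FL with online customer selection and a uniform per unit rejection cost, the Level Algorithm is $e/(e-1)$-competitive. No randomized algorithm has a smaller ratio.*

*Proof.* The lower bound is Theorem 1. For the upper bound, charge the expected opening cost of each kept facility outside $F^*$ to its contributors, as in Lemma 6(c). We show that the expected unit cost of customer $k$, including this charge, is at most $c\ell_k+w(p_k,\ell_k)$ if $k$ is near, and at most $c$ if $k$ is far. By Lemma 6(a), the terms $d_kw(p_k,\ell_k)$ sum to at most $(c-1)K^*$. Adding $K^*$ for opening $F^*$ then proves the theorem.

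Write $p=p_k$. Suppose first that $k$ contributes to a kept facility $i\notin F^*$. Put
$$\delta=\delta_{ik},\qquad\lambda=\min(p,L_i),\qquad T=\frac c{1-\lambda}\ge c .$$
Serve $k$ from $i$ when $\xi<\lambda$, and suppose that it is served within distance $D$ when $\lambda\le\xi<p$. Averaged over $\xi$, its unit cost is at most
$$\begin{aligned}&1-p+\lambda\delta+(p-\lambda)D+w(p,\delta)(T-1)\\&\qquad=c-(c-1)T\delta+(p-\lambda)\bigl[D-T+\delta(T-1)\bigr].\end{aligned}\tag{7}$$
The identity follows by expanding $w$ and using $\lambda T=T-c$.

Since $(c-1+\lambda)(1-\lambda)\le c^2/4\le c(c-1)$, we have
$$(p-\lambda)(T-1)\le c-1+\lambda\le(c-1)T .$$
So (7) is at most
$$c+(p-\lambda)(D-T). \tag{8}$$

*Near customers.* Fix the coin. If $k$ is not charged, serve it from $F^*$, at expected unit cost $1-p+p\ell_k\le c\ell_k+w(p,\ell_k)$.

If $k$ is charged, use (7) with $D=\ell_k$. The square bracket equals $\ell_k-1-(1-\delta)(T-1)\le0$, so the unit cost is at most $c(1-(c-1)\delta)$. Facility $i$ is at distance at least $2/c$ from $F^*$, and $\delta<1/c$. Therefore
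$$\ell_k\ge2/c-\delta=1-(c-1)\delta+(2-c)(1/c-\delta)\ge1-(c-1)\delta,$$
and the unit cost is at most $c\ell_k$.

*Far customers.* If $p=0$, the unit cost is 1 when $k$ is not charged, and at most $c$ by (8) otherwise. So let $p>0$, and take $\delta'$ and $D$ as defined before Lemma 7.

*Case 1: $k$ contributes to no selected facility outside $F^*$.* Under either outcome of the coin, its unit cost is at most $1+p(D-1)$. This is at most $c$ by Lemma 7.

*Case 2: $k$ contributes to a removable facility $i$.* When $i$ is kept, (8) bounds the unit cost by $c+p(D_1-c)^+$. When $i$ is dropped, the unit cost is at most $1+p(D_2-1)$. By Lemma 7, the average is at most $c$.

*Case 3: $k$ contributes to a nonremovable selected facility $i\notin F^*$.* If $p\le L_i$, then (8) equals $c$. Suppose that $p>L_i$. The anchor of the witness has level at least $p$, so it was selected before $i$. Its distance from $i$ is at most $\delta+\delta'+2/c<4/c$. As $i$ is not removable, $L_i\ge3/20$. The anchor's level is higher still, so the anchor is always kept.

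Moreover, $\psi(\delta')\ge p>3/20$ gives $\delta'<0.85/(c-0.15)$. Hence
$$D<\frac{0.85}{c-0.15}+\frac2c<1.858<1.861<\frac c{0.85}\le T,$$
and (8) is at most $c$. □
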